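\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\arabic*),itemsep=1pt,topsep=3pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Single-Index Stratification without Knowing the Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a function of a Gaussian vector is driven by a few linear indices, stratified importance sampling on these indices removes all the variance they explain. We ask how much of this gain survives when the indices are unknown and every evaluation of the function is counted. If the budget $n$ is small relative to the dimension $d$, the indices cannot be found. We show that their variance can be removed nevertheless, and that the only obstruction is the second Wiener chaos. When this component of a bounded integrand vanishes, an unbiased estimator matches the best stratified importance sampler with a budget that does not depend on $d$. Conversely, every estimator retains a fraction $1-n/d$ of the second chaos of the link function. This bound gives the exact minimax constant for strong monotone single-index models. For an event of probability $p$ with a monotone index, not knowing the index multiplies the worst-case asymptotic variance in high dimension by a factor of exact order $\log^2(1/p)$.
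\end{abstract}

\noindent\textbf{Keywords}\\
Single-index model, multi-index model, importance sampling, stratified sampling, Wiener chaos, minimax risk

\section{Introduction}

A recurring task in risk management and reliability is to compute $\mu=\E(\Psi(X))$, where $X\sim\N_d(0,I_d)$, $d$ is large and $\Psi$ is available only through a simulator. Plain Monte Carlo (MC) with $n$ calls has variance $\Var(\Psi(X))/n$ in every dimension. Variance reduction techniques improve the constant by exploiting structure. A common such structure is that $\Psi(X)$ is largely determined by an index $T=B\T X$ of small dimension $r$.

Let $m(T)$ and $v^2(T)$ be the conditional mean and variance of $\Psi(X)$ given $T$. \citet{ghs} show that stratifying $T$ removes $\Var(m(T))$. With optimal allocation the variance constant becomes $(\E v(T))^2$; see \citet{efjm}, who tune $B$ by a gradient method without proving its convergence. \citet{hhlt} reach the same constant by combining single-index importance sampling (SIS) with stratification (SSIS). They point out that it vanishes when $R^2=\Var(m(T))/\Var(\Psi(X))$ equals one, argue that the method is less exposed to high dimension than general importance sampling, and suggest an extension to several indices. Related methods obtain their directions from gradients of the model; see \citet{upms} and \citet{lo}.

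The constant $(\E v(T))^2$ is that of an oracle who knows $T$. In practice $T$ comes from a pilot run, and this is where the dimension returns. After $n$ calls, any estimate of a randomly oriented index has mean squared correlation at most $(n+1)/d$ with it. For $n\ll d$, SSIS along an estimated direction is therefore no better than MC, even if $R^2=1$.

The contribution of this work is to show that the gain of SSIS does not require finding the index, and to identify what is lost by not finding it. Let $\Pi_2$ be the projection onto the second Wiener chaos, that is, onto centered quadratic forms. We construct an unbiased estimator, given neither $B$ nor $m$ nor $v$, such that
\begin{align}\label{eq:introup}
n\Var(\hat\mu_n)\le(\E v(T))^2+\delta+C\,\|\Pi_2\Psi\|^2\qquad\text{for all $n\ge C$ and all $d$.}
\end{align}
The constant $C$ depends only on $\delta$, $r$ and the regularity of $m$ and $v$. The estimator restricts $\Psi$ to the span of a fixed number of Gaussian vectors and calibrates there. The second chaos cannot be avoided by any other method either. If $n/d\to\alpha$, the local minimax mean squared error of arbitrary adaptive estimators is asymptotically at least
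\begin{align}\label{eq:introlow}
\frac1n\Big((\E v(T))^2+(1-\alpha)_+\|\Pi_2m\|^2\Big).
\end{align}
We prove that \eqref{eq:introlow} is attained when $\Pi_2\Psi$ vanishes, when $\alpha=\infty$, and when $R^2\to1$ with a strictly increasing link. In the last case the optimal constant is $(1-\alpha)_+\|\Pi_2m\|^2$, whereas the oracle constant is zero. These results and their relation to earlier work are in Section~\ref{sec:var}. The estimator is described in Section~\ref{sec:cal}.

In Section~\ref{sec:tail} we turn to tail probabilities, for which the second chaos carries only a small part of the MC variance. If the best SIS estimator with a monotone link has relative second moment $K$, then the relative variance constant $O(K\log^2(1/p))$ is attainable in every dimension without knowing the index, and this order is optimal. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

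\section{Variance analysis with an unknown index}\label{sec:var}

\subsection{Notations and definitions}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, taken under the standard normal law for functions. The Euclidean and operator norms are denoted by $|\cdot|$ and the Frobenius norm by $|\cdot|_F$. As usual, $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to $\N(0,1)$. Let $\Pi_j$ be the projection onto the span of the Hermite polynomials of total degree $j$. Then
\begin{align}\label{eq:H}
\Pi_2f(x)=\tfrac12(x\T Hx-\tr H),\quad\|\Pi_2f\|^2=\tfrac12|H|_F^2,\quad H=\E\big(f(X)(XX\T-I)\big).
\end{align}
For $|s|\le1$ put $U_sf(x)=\E f(sx+\sqrt{1-s^2}X)$. Mehler's formula states that $U_s=\sum_js^j\Pi_j$.

An \emph{integrand} $\Psi$ takes values in $[-1,1]$. We allow it to be noisy, meaning that each call at $x$ returns an independent draw $\Psi(x)$ from a law depending measurably on $x$. In that case $\Pi_j\Psi$ refers to the function $x\mapsto\E\Psi(x)$. An \emph{estimator with $n$ calls} may be randomized and may choose its points adaptively anywhere in $\IR^d$.

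A \emph{frame} is a matrix with orthonormal columns. An \emph{index} is a vector $T=B\T X$ for a $d\times r$ frame $B$. Given an index, let $m_\Psi(t)$ and $v_\Psi^2(t)$ be the mean and variance of $\Psi(X)$ given $T=t$. For functions $a$ and $g>0$ on $\IR^r$, set
\[
h_{a,g}(y,t)=\frac12\Big(\frac{(y-a(t))^2}{g(t)}+g(t)\Big).
\]
Then
\begin{align}\label{eq:cond}
\E h_{a,g}(\Psi(X),T)=\frac12\E\Big(\frac{v_\Psi^2+(m_\Psi-a)^2}{g}+g\Big)(T),
\end{align}
and the infimum over $(a,g)$ is $\E v_\Psi(T)$. A bound for finite $n$ needs a limit on the resolution of $a$ and $g$. For $\Lambda\ge1$ we therefore define
\[
S_\Lambda(\Psi)=\inf_{B,a,g}\E h_{a,g}(\Psi(X),B\T X),
\]
where $B$ ranges over all $d\times r$ frames, and $a:\IR^r\to[-1,1]$ and $g:\IR^r\to[1/\Lambda,\Lambda]$ over all $\Lambda$-Lipschitz functions. The choice $a=0$, $g=1$ shows that $S_\Lambda\le1$. As $\Lambda\to\infty$, $S_\Lambda(\Psi)^2$ decreases to the SSIS constant of the best $r$-dimensional index.

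The required $\Lambda$ does not depend on $d$. Call a pair $(m,v)$ of measurable functions on $\IR^r$ a \emph{profile} if $v\ge0$ and, as a normalization, $|m|+v\le1$. For every profile and $\delta\in(0,1)$ there are $\Lambda$ and $\eta>0$ such that
\begin{align}\label{eq:approx}
\|m_\Psi-m\|\le\eta\ \text{ and }\ \|v_\Psi-v\|\le\eta\ \text{ for some index}\quad\Longrightarrow\quad S_\Lambda(\Psi)\le\E v(T)+\delta.
\end{align}
Indeed, in \eqref{eq:cond} take a bounded Lipschitz $g\ge\delta/4$ close to $v+\delta/4$ in $L^2$, and a Lipschitz $a$ close to $m$.

\subsection{A dimension-free oracle inequality}

Our main result makes no assumption on the integrand beyond boundedness.

\begin{theorem}[SSIS without the index]\label{thm:main}
Let $r\ge1$, $\Lambda\ge1$ and $\delta\in(0,1)$. There is a constant $C\le(2r\Lambda/\delta)^{cr}$, with $c$ absolute, such that the following holds. For all $d\ge r$ and $n\ge C$, there is an estimator $\hat\mu_n$ with $n$ calls which, for every integrand $\Psi$ on $\IR^d$, is unbiased and satisfies
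\[
n\Var(\hat\mu_n)\le S_\Lambda(\Psi)^2+\delta+C\,\|\Pi_2\Psi\|^2.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Together with \eqref{eq:approx}, this gives \eqref{eq:introup}.
\item The estimator is an average of independent and identically distributed blocks of fixed size, so confidence intervals follow from the ordinary central limit theorem. For fixed $(r,\Lambda,\delta)$ it needs $O(nd)$ arithmetic operations.
\item Suppose that $\Psi=m(B\T\cdot)$ with $m$ Lipschitz and $\Pi_2m=0$. Taking $a=m$, $g=1/\Lambda$ and $\delta=\Lambda^{-2}$ gives variance $O(n^{-1-2/(3cr)})$. The MC rate is thus beaten uniformly in $d$.
\item When $\Pi_2\Psi$ is not small, we apply the theorem to a modified integrand. Theorem~\ref{thm:sharp} uses a control variate for this purpose, and Theorem~\ref{thm:rare} uses an extrapolation.
\end{enumerate}
\end{remark}

\subsection{Optimal variance constants}

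Fix a profile $(m,v)$ and put
\[
\nu=\E v(T),\qquad b=\|\Pi_2m\|.
\]
Let $\mathcal C_d(\eta)$ be the class of non-random integrands on $\IR^d$ that have an index $T$ with
\[
\|m_\Psi-m\|\le\eta,\qquad\|v_\Psi-v\|\le\eta,\qquad\|\Pi_2(\Psi-m_\Psi(T))\|\le\eta.
\]
The last condition says that the residual has almost no quadratic part. It follows from the second one if $v=0$. Let $d_n>r$ satisfy $n/d_n\to\alpha\in[0,\infty]$, and define
\[
\underline V=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ n\inf_{\hat\mu_n}\sup_{\Psi\in\mathcal C_{d_n}(\eta)}\E(\hat\mu_n-\mu)^2.
\]
The infimum is over all estimators with $n$ calls, which may be biased and may know the profile. Define $\overline V$ in the same way with $\limsup$.

Often $\Psi$ is computed from a loss $L$ which the simulator also reports. For $r=1$, let $\underline V^L$ and $\overline V^L$ be the corresponding constants when a call returns $(\Psi(x),L(x))$ and the supremum also runs over all measurable $L$ with
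\begin{align}\label{eq:score}
\E\big|F_L(L(X))-\Phi(T)\big|\le\eta.
\end{align}
Here $F_L$ is the unknown distribution function of $L(X)$, and $T$ is the same index as for $\Psi$. Condition \eqref{eq:score} says that $L$ is close to an increasing function of $T$.

\begin{theorem}[The second chaos cannot be removed]\label{thm:low}
For every profile, $\underline V\ge\nu^2+(1-\alpha)_+b^2$. For $r=1$ the same bound holds for $\underline V^L$.
\end{theorem}

\begin{theorem}[Attainment]\label{thm:sharp}
\begin{enumerate}
\item If $b=0$ or $\alpha=\infty$, then $\underline V=\overline V=\nu^2$.
\item If $r=1$, then $\overline V^L\le\nu^2+(1-\alpha)_+b^2+2\nu b$.
\item If $r=1$, $v=0$ and $m$ is strictly increasing, then $\underline V=\overline V=(1-\alpha)_+b^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For $\alpha<1$ and any number of indices, the oracle constant $\nu^2$ is attainable \emph{if and only if} $\Pi_2m=0$.
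\item In part 3), $\Var(m(T))=\sum_{j\ge1}\|\Pi_jm\|^2$. All terms with $j\ne2$ are removed however small $n/d$ is. The term $j=2$ decreases linearly in $n/d$ and disappears exactly at $n=d$.
\item The explanation is that $n$ calls see the index only within an $n$-dimensional subspace. This suffices to learn the shape of the link, but determines the scale of the index only up to an error of order $n^{-1/2}$. By \eqref{eq:H}, the derivative of $\mu$ with respect to the covariance matrix of the index is $H/2$, so only the second chaos reacts to this error to first order.
\end{enumerate}
\end{remark}

\subsection{Connection to other techniques}

The usual methods do not achieve these variances. Let $\Psi(x)=m(\beta\T x)$ with $\beta$ uniform on the unit sphere.

Consider first a unit vector $\hat\beta$ computed from $n$ calls. Apply Gram--Schmidt to the $n$ points and then to $\hat\beta$. By rotation invariance, the coordinates of $\beta$ along the resulting vectors are distributed as $n+1$ coordinates of a uniform unit vector. Hence $\E(\hat\beta\T\beta)^2\le(n+1)/d$. The first two conditional moments of $\Psi(X)$ given $\hat\beta\T X$ are $U_sm$ and $U_s(m^2)$ with $s=\hat\beta\T\beta$. So the SSIS constant along $\hat\beta$ tends to the MC constant as $n/d\to0$.

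Consider next an equal-weight rule whose nodes $X_i\sim\N_d(0,I_d)$ do not depend on $\beta$, such as randomized quasi-Monte Carlo or Latin hypercube sampling. Write $\beta=G/|G|$ with $G$ standard normal. For fixed $n$ and $d\to\infty$ we may replace $\beta\T X_i$ by $G\T X_i/|X_i|$, since both are standard normal and their difference tends to zero in probability. By Mehler's formula the mean squared error is then $\sum_{j\ge1}\|\Pi_jm\|^2n^{-2}\E\sum_{i,l}\rho_{il}^j$, where $\rho_{il}$ is the cosine between $X_i$ and $X_l$. Each inner sum is nonnegative, and it is at least $n$ for even $j$. Such rules therefore retain \emph{every} even chaos. For a tail indicator with mean $p\le1/2$ these add up to $p/2-p^2$.

Several of our tools come from other areas. \citet{dmn} estimate the correlation of a function with the best multi-index model from a number of calls independent of $d$. Their guarantee is for a fixed additive accuracy and does not concern integration error below the MC level; see also \citet{chen} on testing halfspaces with few queries. \citet{dkktz} learn multi-index models from $\operatorname{poly}(d)$ queries. The spectral step of our calibration, and its analysis by the Poincar\'e inequality, are adapted from \citet{dmn} and \citet{dkktz}. \citet{barvinok} integrates polynomials by restriction to a random subspace, and \citet{kr} study the measure of random sections by harmonic analysis. Orthogonal sampling is used by \citet{gm}. The reduction of adaptive queries to coordinates is familiar from trace estimation; see \citet{wwz}. What is new here is that a random section can be large enough to preserve the integral below the MC error and yet small enough to calibrate in, and that the exception to this is an exact information bound.

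\section{Calibration stage on a random section}\label{sec:cal}

\subsection{Reducing the dimension}

Let $Z$ be a $d\times k$ matrix of independent standard normal entries. The \emph{section} of $\Psi$ is the integrand on $\IR^k$ given by
\[
\Psi_Z(\xi)=\Psi(Z\xi/|\xi|).
\]
A call to $\Psi_Z$ costs one call to $\Psi$. Let $\mu_Z=\E(\Psi_Z(\xi)\mid Z)$ with $\xi\sim\N_k(0,I_k)$.

\begin{proposition}[Random sections]\label{prop:sec}
For all $d,k\ge r$ we have $\E\mu_Z=\mu$ and
\[
\Var(\mu_Z)\le\frac{\|\Pi_2\Psi\|^2}{k}+\frac3{k^2},\qquad\|S_\Lambda(\Psi_Z)\|\le S_\Lambda(\Psi)+\frac{20r\Lambda^3}{\sqrt k}.
\]
\end{proposition}

Apart from the second chaos, the error of the section is negligible compared with that of $n$ MC samples once $k\gg\sqrt n$. We show next that calibration in $\IR^k$ is affordable when $k\ll n$. Theorem~\ref{thm:main} holds because these two ranges overlap.

\subsection{Finding the strata and the allocation}

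For $\kappa\in(0,1/2)$ put
\[
\lambda=\frac{\kappa}{r\Lambda^3},\quad s=\sqrt{1-\lambda^2},\quad\ell=\min\{k,\lceil\lambda^{-4}\rceil\},\quad J=\lceil\lambda^{-2}\rceil,
\]
\[
N_1=\lceil k\lambda^{-8}\rceil,\qquad N_2=\big\lceil32J^{2r}\kappa^{-4}\log\big(4J^r(3/\lambda)^{\ell r}\kappa^{-2}\big)\big\rceil.
\]
Cut each axis of $\IR^r$ into $J$ intervals of equal normal probability, which gives $J^r$ boxes $c$. Let $\mathcal N$ be a $\lambda$-net, in operator norm, of the $\ell\times r$ frames. By a volume argument we may choose it with at most $(3/\lambda)^{\ell r}$ elements, all of them frames.

\begin{algorithm}[Calibration and estimation for an integrand $\Psi$ on $\IR^k$]\label{alg}
Given a budget $n$, set $n'=n-2N_1-N_2-J^r$.
\begin{enumerate}
\item \emph{Estimation of a subspace.} For $i\le N_1$ draw independent standard normal vectors $\xi_i,\zeta_i,\zeta_i'$, and call $Y_i=\Psi(s\xi_i+\lambda\zeta_i)$ and $Y_i'=\Psi(s\xi_i+\lambda\zeta_i')$. Let $\hat B$ be the frame of eigenvectors for the $\ell$ largest eigenvalues of
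\[
\hat M=\frac1{2N_1}\sum_{i}\big(Y_iY_i'+(Y_iY_i')^2\big)\big(\zeta_i(\zeta_i')\T+\zeta_i'\zeta_i\T\big).
\]
\item \emph{Choice of the index.} Call $\Psi$ at $N_2$ new standard normal points $X$. For each $D=\hat BV$ with $V\in\mathcal N$ and each box $c$, let $\hat m_1$ and $\hat m_2$ be the sample means of $J^r\Psi(X)^j\I\{D\T X\in c\}$ for $j=1,2$. Let $\hat\sigma_{D,c}^2$ be $\hat m_2-\hat m_1^2$ clipped to $[0,1]$. Select a $D$ that minimizes $\sum_c\hat\sigma_{D,c}$.
\item \emph{Estimation of the mean.} For each $c$, call $\Psi$ at
\[
n_c=\Big\lceil n'(\hat\sigma_{D,c}+\kappa)\Big/\sum\nolimits_{c'}(\hat\sigma_{D,c'}+\kappa)\Big\rceil
\]
independent draws of $X$ given $D\T X\in c$. Return the average of the $J^r$ sample means.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Calibration in dimension $k$]\label{prop:cal}
Let $\delta\in(0,1)$ and let $\kappa$ be a sufficiently small absolute multiple of $\delta$. There is an integer $C_0\le(2r\Lambda/\delta)^{c_0r}$, with $c_0$ absolute, such that for all $k\ge r$ and $n\ge C_0k$, Algorithm~\ref{alg} makes at most $n$ calls, is unbiased, and has variance at most $(S_\Lambda(\Psi)^2+\delta)/n$.
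\end{proposition}

One block of the estimator in Theorem~\ref{thm:main} draws a matrix $Z$ and runs Algorithm~\ref{alg} on $\Psi_Z$ with budget $C_0k$. The number $k$ depends only on $r$, $\Lambda$ and $\delta$.

\section{Tail probabilities}\label{sec:tail}

\subsection{Losses with a strong single index}

We first consider the case for which SSIS was designed. Fix $p\in(0,1)$ and a level $l$, and let $z=\Phi^{-1}(1-p)$.

\begin{corollary}[Exact constant]\label{cor:tail}
Suppose a call returns $L(x)$. Consider all losses that satisfy \eqref{eq:score} for some single index and $|\P(L>l)-p|\le\eta$. As $n\to\infty$ with $n/d\to\alpha$ and then $\eta\downarrow0$, the upper and lower limits of $n$ times the minimax mean squared error for $\P(L>l)$ both equal
\[
\tfrac12(1-\alpha)_+\,z^2\phi(z)^2.
\]
\end{corollary}

For $\alpha=0$ and $p\to0$ this is asymptotic to $2p^2\log^2(1/p)$, compared with $p$ for MC. For $p=10^{-4}$, the relative variance constant is about $108$, compared with $9999$ for MC and $0$ for the oracle.

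\subsection{Events with a monotone index}

We now drop the assumption that $R^2$ is close to one, and let the simulator return only the indicator of an event $A$. For an index $T$ write $\pi(t)=\P(X\in A\mid T=t)$. The optimal SIS estimator has second moment $(\E\sqrt{\pi(T)})^2$; see \citet[Proposition~2.1]{hhlt}. Let $\mathcal A_d(p,K,r)$ consist of the Borel sets $A\subseteq\IR^d$ with $\mu=\P(X\in A)\in[p,2p]$ that have an $r$-dimensional index for which $\pi$ is nondecreasing in each coordinate and
\[
\big(\E\sqrt{\pi(T)}\big)^2\le K\mu^2.
\]
Nothing is assumed about how $A$ depends on the other $d-r$ directions.

\begin{theorem}[The price of an unknown index]\label{thm:rare}
\begin{enumerate}
\item There are constants $c_r,C_r$ depending only on $r$ with the following property. For $p\le1/e$, $n\ge p^{-c_r}$ and every $d\ge r$, there is an unbiased estimator with $n$ calls such that, for all $K$ and all $A\in\mathcal A_d(p,K,r)$,
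\[
n\Var(\hat\mu_n)\le C_rKp^2\log^2(1/p).
\]
\item There are absolute constants $c_1,p_0>0$ such that, if $p\le p_0$, $2\le K\le p^{-1/2}$ and $n/d_n\to0$, then
\[
\liminf_{n\to\infty}\ n\inf_{\hat\mu_n}\sup_{A\in\mathcal A_{d_n}(p,K,1)}\E(\hat\mu_n-\mu)^2\ge c_1Kp^2\log^2(1/p).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item In the credit model of \citet{gl} with nonnegative loadings, $\{L>l\}$ is an increasing event. Hence $\pi$ is nondecreasing for every single index with nonnegative weights. Part 1) competes with the best of these indices, for any number of factors and obligors.
\item The factor $\log^2(1/p)$ also appears for idealized multilevel splitting, which assumes exact samples from each conditional law; see \citet{ghm}. Part 1) needs no such samples and no mixing assumption, but applies only after a number of calls polynomial in $1/p$.
\end{enumerate}
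\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We have shown that index structure can be exploited with far fewer evaluations than are needed to identify it. The obstruction is the second Wiener chaos. It decides whether the oracle variance is attainable for $n<d$, and it gives the optimal constant when a monotone single index is strong.

Some questions remain. We have not determined the exact constant when $\nu$ and $b$ are both positive and $\alpha<\infty$. For $\alpha=0$ and a reported loss satisfying \eqref{eq:score}, our bounds differ by at most a factor of two. Our integrands are bounded and our indices are linear. Finally, the block size is polynomial in $\Lambda/\delta$ but large, and the search over $\mathcal N$ takes time exponential in a power of $r\Lambda/\delta$. We make no claim about numerical performance at moderate budgets.

\appendix
\section*{Appendix}

For $a$ and $g$ as in the definition of $S_\Lambda$, write $h=h_{a,g}$ as $h(y,t)=\sum_{j=0}^2y^jh_j(t)$, where $h_0=(a^2/g+g)/2$, $h_1=-a/g$ and $h_2=1/(2g)$. Each $h_j$ is bounded by $\Lambda$ and is $2\Lambda^3$-Lipschitz. For $|y|\le1$, therefore, $0\le h\le3\Lambda$ and $h$ is $6\Lambda^3$-Lipschitz in $t$.

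\begin{proof}[Proof of Proposition~\ref{prop:sec}]
Let $\theta=\xi/|\xi|$, which is uniform on the sphere and independent of $|\xi|$. For fixed unit vectors $\theta$ and $\theta'$, the vectors $Z\theta$ and $Z\theta'$ are standard normal with cross-covariance $(\theta\T\theta')I_d$. For $f\in L^2$, the variable $\E(f(Z\theta)\mid Z)$ thus has mean $\E f(X)$. By Mehler's formula its variance is
\begin{align}\label{eq:secvar}
\sum_{j\ge1}\|\Pi_jf\|^2\,\E(\theta_1^j).
\end{align}
The odd moments of $\theta_1$ vanish, $\E\theta_1^2=1/k$, and $\E\theta_1^j\le\E\theta_1^4\le3/k^2$ for even $j\ge4$. This proves the claims about $\mu_Z$.

Now fix $(B,a,g)$. The $k\times r$ matrix $W=Z\T B$ has independent standard normal entries. Consider the frame $B_Z=W(W\T W)^{-1/2}$ and the difference
\[
\Delta=B\T Z\theta-B_Z\T\xi=\big((W\T W)^{1/2}-|\xi|I_r\big)B_Z\T\theta.
\]
We have $\E(\theta\theta\T)=I_k/k$, $|\sqrt x-\sqrt k|\le|x-k|/\sqrt k$, $\E|W\T W-kI_r|_F^2=kr(r+1)$ and $\Var(|\xi|^2)=2k$. Hence
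\[
\E|\Delta|^2=\frac1k\E\big|(W\T W)^{1/2}-|\xi|I_r\big|_F^2\le\frac{2r(r+1)+4r}{k}\le\frac{8r^2}{k}.
\]
Using $(B_Z,a,g)$ in the definition of $S_\Lambda(\Psi_Z)$ gives
\[
S_\Lambda(\Psi_Z)\le\E\big(h(\Psi(Z\theta),B\T Z\theta)\mid Z\big)+6\Lambda^3\E(|\Delta|\mid Z).
\]
The first term has mean $\E h(\Psi(X),B\T X)$ and, by \eqref{eq:secvar}, standard deviation at most $3\Lambda/\sqrt k$. Take $L^2$ norms, note that $3+6\sqrt8<20$, and minimize over $(B,a,g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
In this proof $X\sim\N_k(0,I_k)$, and $O(\cdot)$ hides absolute constants. The budget is respected because $\sum_cn_c\le n'+J^r$. Since every $n_c\ge1$, the output is unbiased given Steps 1) and 2). Let $\sigma_{D,c}^2=\Var(\Psi(X)\mid D\T X\in c)$ and
\[
\sigma_*=\min_{V\in\mathcal N}J^{-r}\sum_c\sigma_{\hat BV,c}.
\]

\emph{The subspace.} Put $f_j(x)=\E(\Psi(x)^j)$ for $j=1,2$, and
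\[
u_j(x)=\E\big(f_j(sx+\lambda\zeta)\zeta\big)=(\lambda/s)\nabla U_sf_j(x),\qquad\zeta\sim\N_k(0,I_k).
\]
Then $|u_j|\le1$, so $M=\E\hat M=\sum_j\E(u_j(X)u_j(X)\T)$ is positive semidefinite with trace at most $2$. Let $e=|\hat M-M|$. For a unit vector $w$, $w\T\hat Mw$ is an average of independent terms bounded in modulus by $2|w\T\zeta_i||w\T\zeta_i'|$. These are subexponential with an absolute constant. Bernstein's inequality and a union bound over a $1/4$-net of the sphere of size $9^k$ \citep[Sections~2.8 and~4.4]{vershynin} give
\[
\E e=O(\sqrt{k/N_1})=O(\lambda^4).
\]
If $\ell<k$, the $(\ell+1)$st eigenvalue of $M$ is at most $2\lambda^4$, and that of $\hat M$ is at most $2\lambda^4+e$. Every unit vector $w$ orthogonal to the columns of $\hat B$ therefore satisfies
\begin{align}\label{eq:flat}
\|\partial_wU_sf_j\|^2\le\lambda^{-2}w\T Mw\le2\lambda^{-2}(\lambda^4+e).
\end{align}

\emph{Comparison with an arbitrary index.} Condition on Step 1) and fix $(B,a,g)$. Let $P$ and $P'$ be the conditional expectations given $\hat B\T X$ and given $(\hat B\T X,B\T X)$. The second conditioning involves at most $r$ further directions orthogonal to $\hat B$. The Gaussian Poincar\'e inequality in these directions and \eqref{eq:flat} give
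\[
\|(P'-P)U_sf_j\|^2\le2r\lambda^{-2}(\lambda^4+e).
\]
Let $\tilde h_j(x)=h_j(B\T x)$. Then $P'\tilde h_j=\tilde h_j$, and $\|\tilde h_j-U_s\tilde h_j\|\le2\Lambda^3\sqrt{2r(1-s)}=O(\kappa)$. As $U_s$ is self-adjoint and commutes with $P$,
\begin{align*}
|\langle f_j,(I-P)\tilde h_j\rangle|
&\le|\langle(I-P)f_j,\tilde h_j-U_s\tilde h_j\rangle|+|\langle(P'-P)U_sf_j,\tilde h_j\rangle|\\
&\le O(\kappa)+\Lambda\lambda^{-1}\sqrt{2re}.
\end{align*}
Let $\tilde X$ be an independent copy of $X$, and $X'=\hat B\hat B\T X+(I-\hat B\hat B\T)\tilde X$. Summing over $j=1,2$ yields
\begin{align}\label{eq:c1}
\E h(\Psi(X),B\T X')\le\E h(\Psi(X),B\T X)+O(\kappa)+2\Lambda\lambda^{-1}\sqrt{2re}.
\end{align}

Choose an $\ell\times r$ frame $V_0$ whose range contains that of $\hat B\T B$, and $V\in\mathcal N$ with $|V-V_0|\le\lambda$. For $D=\hat BV$,
\[
|B\T(\hat B\hat B\T-DD\T)|=|(I-VV\T)\hat B\T B|\le|(I-VV\T)(V_0-V)|\le\lambda.
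\]
Let $\tau=D\T X$, let $\tau'$ be a new draw from the normal law restricted to the box containing $\tau$, and set $X''=D\tau'+(I-DD\T)\tilde X$. With $q=\Phi^{-1}(1-1/J)\le\sqrt{2\log J}$, each coordinate satisfies
\[
\E|\tau_i-\tau_i'|\le2q/J+4\E(\tau_i-q)_+\le(2q+4)/J=O(\lambda).
\]
Since $X'-X''=D(\tau-\tau')+(\hat B\hat B\T-DD\T)(X-\tilde X)$, it follows that $\E|B\T(X'-X'')|=O(r\lambda)$. Replacing $X'$ by $X''$ in \eqref{eq:c1} thus costs $O(\kappa)$.

Given the box $c$, the vector $X''$ is independent of $\Psi(X)$. For each fixed $t$, the inequality of arithmetic and geometric means gives $\E(h(\Psi(X),t)\mid\tau\in c)\ge\sigma_{D,c}$. Hence $\E h(\Psi(X),B\T X'')\ge\sigma_*$. Minimizing over $(B,a,g)$, we obtain
\[
\sigma_*\le S_\Lambda(\Psi)+O(\kappa)+2\Lambda\lambda^{-1}\sqrt{2re}.
\]
The last term has $L^2$ norm $O(\Lambda\sqrt r\lambda)=O(\kappa)$. So $\E\sigma_*^2\le S_\Lambda(\Psi)^2+O(\kappa)$.

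\emph{The allocation.} By Hoeffding's inequality and the choice of $N_2$, all sample means in Step 2) are within $\kappa^2/4$ of their expectations with probability at least $1-\kappa^2$. On this event $|\hat\sigma^2_{D,c}-\sigma^2_{D,c}|\le\kappa^2$, so $|\hat\sigma_{D,c}-\sigma_{D,c}|\le\kappa$ for all $D$ and $c$. For the selected $D$, the conditional variance of the output is
\[
J^{-2r}\sum_c\frac{\sigma_{D,c}^2}{n_c}\le\frac1{n'}\Big(J^{-r}\sum_c(\hat\sigma_{D,c}+\kappa)\Big)\Big(J^{-r}\sum_c\frac{\sigma_{D,c}^2}{\hat\sigma_{D,c}+\kappa}\Big).
\]
On the event above, both brackets are at most $\sigma_*+2\kappa$. Their product is always at most $2/\kappa$. The variance is therefore at most $(S_\Lambda(\Psi)^2+O(\kappa))/n'$. Finally, $n'\ge(1-\kappa)n$ as soon as $n\ge(2N_1+N_2+J^r)/\kappa$, and this threshold is at most $k\lambda^{-O(r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
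Take $C_0$ from Proposition~\ref{prop:cal} with $\delta/4$ in place of $\delta$. Let $Y$ be the output of Algorithm~\ref{alg} on $\Psi_Z$ with budget $n_0=C_0k$. Then $\E(Y\mid Z)=\mu_Z$, so $Y$ is unbiased. Put $\eps=20r\Lambda^3/\sqrt k$. The law of total variance and the two propositions give
\[
n_0\Var(Y)\le C_0\|\Pi_2\Psi\|^2+\frac{3C_0}{k}+(S_\Lambda(\Psi)+\eps)^2+\frac\delta4.
\]
Choose the smallest $k\ge r$ with $3C_0/k+2\eps+\eps^2\le\delta/4$. The right side is then at most $S_\Lambda(\Psi)^2+\delta/2+C_0\|\Pi_2\Psi\|^2$.

Let $C=8n_0/\delta$, which has the stated size. For $n\ge C$, average $\lfloor n/n_0\rfloor$ independent copies of $Y$. The claim follows from $n\le(1+\delta/4)n_0\lfloor n/n_0\rfloor$ and $S_\Lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We use the van Trees inequality; see \citet{gill}. Let a parameter $u$ have an absolutely continuous density on a compact interval that vanishes at the endpoints and has Fisher information $I_0$. If the data follow a regular model with Fisher information at most $I_1$, then every estimator satisfies $\E(\hat u-u)^2\ge1/(I_0+I_1)$. Fix $\Gamma>0$ and give $u$ the density proportional to $\cos^2(\pi u\sqrt n/(2\Gamma))$ on $|u|\le\Gamma/\sqrt n$. Then $I_0=\pi^2n/\Gamma^2$.

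Fix $\eta>0$ and an estimator, which we may clip to $[-1,1]$. Suppose first that $\alpha<1$, and take $n$ large, so that in particular $d-n\ge r$. Let $H$ be the matrix in \eqref{eq:H} for $m$, and let $m_2=\Pi_2m$.

\emph{A random integrand.} Given $u$, let $G$ be a $d\times r$ matrix with independent rows of law $\N_r(0,\Sigma_u/d)$, where $\Sigma_u=I_r+u(1-\alpha)H$. Partition $\IR^d$ into cubes of side $\eps$. Attach to the cubes independent signs of mean $\nu u$, independently of $G$ given $u$. Let $P_G$ be the projection onto the orthogonal complement of the range of $G$, and let $\chi(x)$ be the sign of the cube containing $P_Gx$. Define
\[
\Psi(x)=m(G\T x)+v(G\T x)\chi(x).
\]
Use the index $T=(G\T G)^{-1/2}G\T X$. For $r=1$ put $L(x)=G\T x$, for which the left side of \eqref{eq:score} is zero.

Given $G$ and the signs, $\chi(X)$ is independent of $T$. Call its mean $\bar\chi$. Then $m_\Psi$ and $v_\Psi$ are the functions $m+\bar\chi v$ and $(1-\bar\chi^2)^{1/2}v$ evaluated at $(G\T G)^{1/2}t$. For any $f\in L^2$, possibly depending on $G$, the Cauchy--Schwarz inequality on each cube gives
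\[
\E\big(\langle\chi-\nu u,f\rangle^2\mid G,u\big)\le\|f\|^2\max_{\text{cubes }Q}\P(P_GX\in Q\mid G)\longrightarrow0\quad(\eps\to0).
\]
So for fixed $n$ and $\eps\to0$ we have, in probability, $\bar\chi\to\nu u$, $\|\Pi_2(\Psi-m_\Psi(T))\|\to0$ and
\[
\mu\to\mu^*=\int(m+\nu uv)\,\mathrm d\N_r(0,G\T G).
\]
Moreover $\E|G\T G-I_r|^4=O(n^{-2})$, and for bounded measurable $f$ we have $f(\Sigma^{1/2}\cdot)\to f$ in $L^2$ as $\Sigma\to I_r$. By Markov's inequality,
\begin{align}\label{eq:member}
\limsup_{\eps\to0}\P(\Psi\notin\mathcal C_d(\eta))=O(n^{-2}).
\end{align}

\emph{An ideal experiment.} Draw $n$ independent signs of mean $\nu u$ in advance, and use the $i$th of them in place of $\chi$ at the $i$th distinct query point. Choose orthonormal vectors $e_1,\dots,e_n$ successively, so that the $i$th query lies in the span of $e_1,\dots,e_i$, and then complete them to a basis. Put $w_i=\sqrt d\,G\T e_i$.

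Condition on $u$, the signs and the internal randomness of the estimator. Then each $e_i$ is a function of $w_1,\dots,w_{i-1}$. By rotation invariance and induction, $w_1,\dots,w_d$ are independent with law $\N_r(0,\Sigma_u)$. The output of the estimator is a function of the data $\mathcal D$ formed by its internal randomness, the $n$ signs and $w_1,\dots,w_n$. This remains true if $L$ is reported.

Distinct query points almost surely have distinct images under $P_G$. Indeed, if their difference equals $Gy$, then $w_i\T y=0$ for all $i>n$, which forces $y=0$. Couple the real experiment to the ideal one by giving the $i$th sign to the $i$th cube visited. The two runs agree unless two distinct queries of the ideal run use the same cube. The probability of this tends to zero with $\eps$. By \eqref{eq:member} and boundedness,
\begin{align}\label{eq:bayes}
\sup_{\Psi\in\mathcal C_d(\eta)}\E(\hat\mu_n-\mu)^2\ge\E(\hat\mu_n(\mathcal D)-\mu^*)^2-O(n^{-2}),
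\end{align}
with an error term that does not depend on the estimator.

\emph{The Bayes risk.} The map $(y,\Sigma)\mapsto\int(m+yv)\,\mathrm d\N_r(0,\Sigma)$ is bounded for $|y|\le1$. It is smooth near $(0,I_r)$, where its gradient is $(\nu,H/2)$. Its first-order Taylor remainder is thus $O(y^2+|\Sigma-I_r|^2)$ globally. Since $G\T G=d^{-1}\sum_iw_iw_i\T$,
\[
\mu^*=\E m(T)+\nu^2u+\frac1d\sum_{i=1}^dm_2(w_i)+O_{L^2}(1/n).
\]
We have $\E(m_2(w_i)\mid u)=u(1-\alpha)b^2$. Up to the same error, therefore,
\[
\mu^*=c(\mathcal D)+\iota_nu+\Xi,\qquad\Xi=\frac1d\sum_{i>n}\big(m_2(w_i)-u(1-\alpha)b^2\big),
\]
where $c(\mathcal D)$ is a function of the data and
\[
\iota_n=\nu^2+(1-n/d)(1-\alpha)b^2\longrightarrow\iota=\nu^2+(1-\alpha)^2b^2.
\]
Here $\E(\Xi\mid\mathcal D,u)=0$ and $n\E\Xi^2\to\alpha(1-\alpha)b^2$.

One sign carries Fisher information $\nu^2/(1-\nu^2u^2)$ about $u$, and one $w_i$ carries $\frac12(1-\alpha)^2\tr((\Sigma_u^{-1}H)^2)$. The information in $\mathcal D$ is hence $n(\iota+o(1))$, uniformly in $u$. By orthogonality and the van Trees inequality,
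\[
\liminf_{n\to\infty}\ n\inf_{\hat\mu_n}\E(\hat\mu_n(\mathcal D)-\mu^*)^2\ge\frac{\iota^2}{\iota+\pi^2/\Gamma^2}+\alpha(1-\alpha)b^2.
\]
As $\Gamma\to\infty$ the right side tends to $\nu^2+(1-\alpha)b^2$. With \eqref{eq:bayes}, this proves the claim for $\alpha<1$.

For $\alpha\ge1$, let $G$ be a fixed frame, and in the ideal experiment use a new sign for each new value of $P_Gx$. As $d>r$, the passage to $\eps\to0$ is unchanged. Now $\mu^*=\E m(T)+\nu^2u$ and only the $n$ signs carry information. The same inequality gives $\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:low}, only upper bounds are needed.

1) Given $\delta$, choose $\Lambda$ by \eqref{eq:approx}. If $b=0$, then $\|\Pi_2\Psi\|\le2\eta$ on $\mathcal C_d(\eta)$. Theorem~\ref{thm:main} gives $\overline V\le(\nu+\delta)^2+\delta$, since $C$ does not depend on $\eta$. If $\alpha=\infty$, Proposition~\ref{prop:cal} with $k=d$ gives the same bound. Let $\delta\to0$.

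2) By part 1) we may assume $\alpha<\infty$. We first record two facts about orthogonal sampling. For $N\le d$ let $X_i=\varrho_ie_i$, where $(e_1,\dots,e_N)$ is a uniformly random frame and the $\varrho_i^2\sim\chi^2_d$ are independent of it and of each other. Each $X_i$ is standard normal. Write $\bar f_N=N^{-1}\sum_if(X_i)$.

By the Funk--Hecke formula, averaging over the equator orthogonal to a point annihilates spherical harmonics of odd degree. It multiplies those of degree $2j\ge2$ by $(-1)^j\prod_{i=1}^j(2i-1)/(d+2i-3)$, which has modulus at most $1/(d-1)$. Applying this to the radial average of $f$ bounds the correlation of $f(X_1)$ and $f(X_2)$ by $1/(d-1)$. Also, $\E((\beta\T X_1)^2(\beta\T X_2)^2)=d/(d+2)$ for a unit vector $\beta$. With $m_2=\Pi_2m$ we conclude that
\begin{align}\label{eq:orth}
N\Var(\bar f_N)\le2\Var(f(X))\ \text{ for all }f,\qquad N\Var(\bar f_N)=b^2\Big(1-\frac{N-1}{d+2}\Big)\ \text{ for }f=m_2(\beta\T\cdot).
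\end{align}

Fix $\eps>0$ and $\vartheta\in(0,1)$. For $t_0$ large, a suitable multiple $q$ of $\min\{t^2,t_0\}$ satisfies $\Pi_2q=m_2$ and $\Var((q-m_2)(T))\le\eps^2$. The function $\psi=q\circ\Phi^{-1}$ extends to a Lipschitz function on $[0,1]$. Spend $\lceil\sqrt n\rceil$ calls on the empirical distribution function $\hat F$ of $L$, and define the control variate
\[
Q(x)=\psi(\hat F(L(x))).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup|\hat F-F_L|\le\eta$ outside an event of probability $o(1/n)$. The estimator below is bounded, so we may ignore that event and condition on $\hat F$. Then \eqref{eq:score} gives $\|Q-q(T)\|=O(\sqrt\eta)$, with a constant depending only on $q$.

We estimate the means of $\Psi-Q$ and of $Q$ independently. The function $\Psi-Q$ is bounded by $1+\sup|q|$. Its conditional mean and standard deviation are within $O(\sqrt\eta)$ of $m-q$ and $v$ in $L^2$. Because $\Pi_2q=m_2$ exactly, $\|\Pi_2(\Psi-Q)\|=O(\sqrt\eta)$. Rescale, and apply \eqref{eq:approx} and Theorem~\ref{thm:main} with $n_1=n-\lfloor\vartheta n\rfloor-\lceil\sqrt n\rceil$ calls. For small $\eta$ and large $n$, the variance is at most $(\nu+\eps)^2/n_1$.

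For $Q$ use orthogonal sampling with $N=\min\{\lfloor\vartheta n\rfloor,d\}$. By \eqref{eq:orth}, for small $\eta$,
\[
\sqrt{N\Var(\bar Q_N)}\le b\Big(1-\frac{N-1}{d+2}\Big)^{1/2}+2\eps.
\]
The ratio $n/N$ stays bounded. Letting $n\to\infty$, $\eta\to0$ and $\eps\to0$ in this order gives
\[
\overline V^L\le\frac{\nu^2}{1-\vartheta}+b^2\Big(\frac1\vartheta-\alpha\Big)_+\le\nu^2+(1-\alpha)_+b^2+\frac{\vartheta}{1-\vartheta}\nu^2+\frac{1-\vartheta}{\vartheta}b^2.
\]
The infimum over $\vartheta$ of the sum of the last two terms is $2\nu b$.

3) On $\mathcal C_d(\eta)$ we have $\|\Psi-m(T)\|\le2\eta$. The distribution function $F$ of $m(T)$ is continuous, and $F(m(T))=\Phi(T)$. So the distribution function of $\Psi(X)$ converges uniformly to $F$ as $\eta\to0$. The left side of \eqref{eq:score} for $L=\Psi$ then tends to zero uniformly over the class. Apply part 2) with $\nu=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
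Take $m=\I\{\cdot>z\}$ and $v=0$, so that $H=z\phi(z)$ and $b^2=z^2\phi(z)^2/2$. If $\I\{L>l\}\ne m(T)$, then
\[
|\Phi(T)-(1-p)|\le\eta+|F_L(L)-\Phi(T)|.
\]
By Markov's inequality this has probability $O(\sqrt\eta)$. Theorem~\ref{thm:sharp}, part 2), therefore gives the upper bound. The integrands in the proof of Theorem~\ref{thm:low} have the form $\I\{L>l\}$ with $L(x)=G\T x+l-z$. These losses lie in the present class outside an event of probability $O(n^{-2})$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
1) Put $q=\log(1/p)\ge1$, $\rho^2=1/(6q)$ and $s^2=1-\rho^2$. Consider the noisy integrand
\[
\Psi(x)=\I_A(sx+\rho X')-s^2\I_A(x),
\]
where $X'$ is a new standard normal vector at each call. It costs two calls to $\I_A$ and has mean $\rho^2\mu$. By Mehler's formula, $\Pi_2\Psi=0$ for every $A$. It remains to bound $S_\Lambda(\Psi)$.

Let $\zeta\sim\N_r(0,I_r)$. Every nonnegative $f$ that is nondecreasing in each coordinate satisfies
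\begin{align}\label{eq:mono}
(\E f(\zeta)^2)^{1/2}\le2^{r/2}\E f(2\zeta),\qquad f(0)\le2^r\E f(\zeta).
\end{align}
The second inequality follows by restricting to $\zeta\ge0$. For the first, let $r=1$. Log-concavity gives $\bar\Phi(x)\bar\Phi(0)\le\bar\Phi(x/2)^2$, which is the claim for indicators of half-lines. Minkowski's inequality extends it to $f=\int_0^\infty\I\{f>y\}\,\mathrm dy$. For general $r$, apply this to one coordinate at a time.

Now let $f=\sqrt\pi$, so that $\E f(T)\ge\mu\ge p$. By \eqref{eq:mono},
\[
\E(\Psi(X)^2\mid T=t)^{1/2}\le\sqrt{U_s\pi(t)}+f(t)\le g(t):=p+2^{r/2}\E f(st+2\rho\zeta)+2^r\E f(t+\rho\zeta).
\]
The function $g$ takes values in $[p,2^{r+2}]$ and is $2^{r+1}/\rho$-Lipschitz. It is thus admissible for $\Lambda=2^{r+2}/p$. With $a=0$ we get $S_\Lambda(\Psi)\le\E g(T)$.

The vectors $sT+2\rho\zeta$ and $T+\rho\zeta$ have laws $\N_r(0,(1+y)I_r)$ with $0\le y\le3\rho^2=1/(2q)$. The density of such a law with respect to the standard normal one is at most $\exp(|t|^2/(4q))$, whose $L^q$ norm is at most $2^{r/2}$. Since $0\le f\le1$, H\"older's inequality bounds the mean of $f$ under either law by
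\[
2^{r/2}(\E f(T))^{1-1/q}\le e\,2^{r/2}\E f(T).
\]
Hence $S_\Lambda(\Psi)\le6\cdot2^{3r/2}\E f(T)$ and $S_\Lambda(\Psi)^2\le144\cdot8^rKp^2$. Apply Theorem~\ref{thm:main} with $\delta=p^2$ and budget $\lfloor n/2\rfloor$, and divide the output by $\rho^2$. The claim follows because $\rho^{-4}=36\log^2(1/p)$ and $K\ge1$ whenever the class is nonempty.

2) Put $\omega=2/K$ and define $z$ by $\omega\bar\Phi(z)=3p/2$. Then $\bar\Phi(z)\le\sqrt p$, so $z>0$ and $z^2\ge\frac12\log(1/p)$ for small $p$. Use the construction from the proof of Theorem~\ref{thm:low} with $r=1$ and $\Sigma_u=1+u$. Replace the signs by Bernoulli$(\omega)$ marks, and set
\[
A=\{x:G\T x>z,\ \chi(x)=1\}.
\]
Then $\pi(t)=\bar\chi\,\I\{|G|t>z\}$ is nondecreasing, $\mu=\bar\chi\,\bar\Phi(z/|G|)$, and $(\E\sqrt{\pi(T)})^2=\mu^2/\bar\chi$. As $\eps\to0$ we have $\bar\chi\to2/K$, so \eqref{eq:member} holds for the class $\mathcal A_d(p,K,1)$.

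In the ideal experiment, a query with mark $0$ returns $0$ whatever $G$ is. We therefore apply Gram--Schmidt only to the queries with mark $1$. The data consist of the internal randomness, the $n$ marks and $w_1,\dots,w_N$, where $N$ is the sum of the marks. Given the data, $G$ is almost surely not parallel to the difference of two distinct query points. So the coupling, and with it \eqref{eq:bayes}, remains valid.

The law of the marks does not depend on $u$, so the Fisher information is $n\omega/(2(1+u)^2)$. Since $n/d\to0$,
\[
\mu^*=\omega\bar\Phi(z/|G|)=\omega\bar\Phi(z)+\tfrac12\omega z\phi(z)\,u+o_{L^2}(n^{-1/2}).
\]
The van Trees inequality with $\Gamma\to\infty$ bounds the lower limit in the statement from below by
\[
\tfrac12\omega z^2\phi(z)^2\ge\tfrac12\omega z^4\bar\Phi(z)^2=\tfrac9{16}Kp^2z^4\ge\tfrac9{64}Kp^2\log^2(1/p).\qedhere
\]
\end{proof}

\end{document}
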